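\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Validity for a Generative Test of\\ Conditional Distribution Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

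\begin{document}
\maketitle

\begin{abstract}
Jin, Zhang, Yang and Shao recently proposed a cross-fitted, studentized test of conditional distribution equality based on learned generators. Their main theorem states that, under the null, generator errors of order $o(n^{-\beta})$ place the statistic within $o_p(n^{-\beta})$ of its oracle version, and that its limit is $\cN(0,1/2)$. We give a short proof of the full theorem. The proof rests on one inequality for Student's statistic, viewed as a linear functional divided by a seminorm, and on Lyapunov's scalar central limit theorem. The data distribution may change with $n$, and the original third-moment condition on the fitted generators is not needed. The same inequality gives the local power. We state that result in corrected form, with counterexamples to two assertions of the original power theorem.
\end{abstract}

\noindent\textbf{Keywords.} Conditional distribution; cross-fitting; generative model; Student's statistic.

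\smallskip
\noindent\textbf{MSC codes.} 62G10, 62G20

\section{Introduction}

Whether two responses have the same conditional law given a common covariate is a basic question in the validation of simulators and predictive models. For random vectors $X,Y\in\R^{d_X}$ and $Z\in\R^{d_Z}$, the conditional distribution equality (CDE) problem is to test
\begin{equation}
H_0:\ \PP_{X\mid Z}=\PP_{Y\mid Z}\quad\text{almost surely.}
\end{equation}
The responses are observed in pairs and need not be conditionally independent.

\citet{JZYS} train conditional generators on one half of the sample, score the other half against synthetic draws, and form Student's statistic from the scores. Exchanging the halves and averaging gives their statistic $\wh T_n$. Their main result, Theorem~2.4 of that paper, bounds the distance from $\wh T_n$ to an oracle statistic $T_n$ built from the true generators, and identifies the null limit. A proof has three effects of the fitted generators to control: they enter the numerator, they enter the denominator, and they make the two halves dependent.

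In this work, we control all three with one inequality. Student's statistic is $t=L/\sd$, where the normalized sum $L$ is linear and the sample standard deviation $\sd$ is a seminorm. Hence the change in $t$ caused by an error vector $D$ is governed by the two numbers $L(D)$ and $\sd(D)$. Under $H_0$ the score errors within a half are orthogonal, so both numbers are of the order of a single score error. This reduces $\wh T_n$, at the required rate, to an average of two independent ordinary $t$-statistics.

\subsection{Related Literature and Our Contributions}

The test targets a conditional version of the maximum mean discrepancy of \citet{Gretton}, studied by \citet{HLZ} and \citet{CNB}. The procedure, the assumptions and the statement of Theorem~\ref{th:null} are due to \citet{JZYS}.

The closest arguments come from the theory of cross-fitting. There one conditions on the training sample, bounds the error in the numerator by Chebyshev's inequality, and removes the conditioning; see \citet{DML} and \citet[Lemma~2]{KBG}. Consistency of the variance estimator is a second argument, which \citet{CS}, for example, base on the held-out mean squared score error. Our two moment bounds are unconditional forms of these ideas, and we claim no novelty for them or for the triangle inequality for $\sd$. Another route, taken by \citet{KR}, applies a Berry--Esseen bound for Student's statistic \citep{BG} conditionally on one half. That route treats a single split. It gives neither the oracle rate nor the joint law of the two halves, whose dependence can in general persist in the limit \citep{Fava}.

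Our contribution is to perturb the studentized ratio as a whole. The fitted generators then enter only through $\E D_1^2$ and $\E D_1D_2$. No conditional limit statement, expansion of the fitted sample variance, or Berry--Esseen bound is required. We also dispense with two ingredients named in the main text of \citet{JZYS}: a central limit theorem in Hilbert space and third moments for the fitted draws. Their proofs are in a supplement that we have not seen, so our comparison is with that main text and the arguments above.

The same lemma handles local alternatives. Here the original statement, Theorem~2.5 of \citet{JZYS}, needs two corrections, which we justify by counterexamples. Its conclusions about the power of the test remain valid for the Gaussian and Laplacian kernels.

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$. For $n\ge2$ and $s\in\R^n$ with average $\bar s$, put
\[
L(s)=\frac1{\sqrt n}\sum_{i=1}^n s_i,\qquad
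\sd(s)=\Big\{\frac1{n-1}\sum_{i=1}^n(s_i-\bar s)^2\Big\}^{1/2},\qquad
t(s)=\frac{L(s)}{\sd(s)},
\]
with $t(s)=0$ if $\sd(s)=0$. The map $\sd$ is a seminorm, being a multiple of the Euclidean norm of an orthogonal projection of $s$. Using the divisor $n$ instead of $n-1$ changes none of the results.

Let $\cK$ be a measurable positive semidefinite kernel on $\R^{d_X}$ with a separable reproducing kernel Hilbert space, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Set $\phi(x)=\cK(x,\cdot)$, so that $\|\phi(x)\|^2=\cK(x,x)$. We take $\cK$ to be characteristic: $\E\phi(X)$ determines the law of $X$ among laws with $\E\|\phi(X)\|<\infty$. Limits are taken as $n\to\infty$, and $O_p$ statements disregard events whose probability tends to zero.

\section{Analysis of the Test via Stability of Student's Statistic}

We first recall the measure and the procedure of \citet{JZYS}, and then state the results.

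\subsection{Population CDE measure}

Define
\[
\delta(Z)=\E[\phi(X)-\phi(Y)\mid Z],\qquad \mu_n=\E\|\delta(Z)\|^2.
\]
The number $\mu_n$ is the squared expected conditional maximum mean discrepancy. Under $H_0$ we have $\delta(Z)=0$ almost surely. The law of $(X,Y,Z)$, including the dimension of $Z$, may depend on $n$.

\subsection{Testing procedure}

\noindent\textit{Conditional generators.}
Let $(X_i,Y_i,Z_i)$, $i\in[2n]$, be i.i.d.\ copies of $(X,Y,Z)$. Fix $M\ge1$. For $i\in[2n]$ and $m\in[M]$, let $\kappa_i^m$ and $\eta_i^m$ be copies of noise variables $\kappa$ and $\eta$, mutually independent and independent of the data. The true generators are nonrandom measurable maps with $\bG_X(z,\kappa)\sim\PP_{X\mid Z=z}$ and $\bG_Y(z,\eta)\sim\PP_{Y\mid Z=z}$. They produce the oracle draws
\[
\wt X_i^{(m)}=\bG_X(Z_i,\kappa_i^m),\qquad \wt Y_i^{(m)}=\bG_Y(Z_i,\eta_i^m).
\]

\noindent\textit{Sample splitting and cross-fitting.}
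The two folds are $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$. The fitted draws $\wh X_i^{(m)}$ and $\wh Y_i^{(m)}$ are obtained from the same inputs, using generators trained on the observations of the fold that does not contain $i$. Training may use independent random seeds. Put
\[
A_i=\phi(X_i)-\phi(Y_i),\qquad
\wt B_i=\frac1M\sum_{m=1}^M\big\{\phi(\wt X_i^{(m)})-\phi(\wt Y_i^{(m)})\big\},\qquad
\wt S_i=\langle A_i,\wt B_i\rangle,
\]
and define $\wh B_i$ and $\wh S_i=\langle A_i,\wh B_i\rangle$ likewise from the fitted draws. The test statistic and its oracle version are
\begin{align*}
\wh T_n&=\tfrac12\big\{t(\wh S_1,\dots,\wh S_n)+t(\wh S_{n+1},\dots,\wh S_{2n})\big\},\\
T_n&=\tfrac12\big\{t(\wt S_1,\dots,\wt S_n)+t(\wt S_{n+1},\dots,\wt S_{2n})\big\}.
\end{align*}
The test rejects for large $\wh T_n$. The oracle scores $\wt S_1,\dots,\wt S_{2n}$ are i.i.d. Given $Z_i$, the vectors $A_i$ and $\wt B_i$ are independent with common mean $\delta(Z_i)$, so $\E\wt S_i=\mu_n$.

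\subsection{Theoretical properties}

Let $w_i=\cK(X_i,X_i)+\cK(Y_i,Y_i)$, and measure the generator error by
\[
e_i^{(m)}=\|\phi(\wh X_i^{(m)})-\phi(\wt X_i^{(m)})\|^2+\|\phi(\wh Y_i^{(m)})-\phi(\wt Y_i^{(m)})\|^2.
\]

\begin{assumption}\label{as}
For some constants $C_0,C_1>0$ and $\beta\ge0$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E[\cK(X,X)^3+\cK(Y,Y)^3]<C_0$;
\item $\E[w_ie_i^{(1)}]=o(n^{-2\beta})$ for $i\in\{1,n+1\}$;
\item $\sigma_n^2:=\Var(\wt S_1)>C_1$.
\end{enumerate}
\end{assumption}

This is implied by Assumption~2.3 of \citet{JZYS}. Part (b) is the sum of their two error conditions, part (c) is unchanged, and their part (a) imposes the moment bound on the fitted draws as well.

The following lemma, proved in Section~\ref{sm:lemma}, is our only tool for comparing $\wh T_n$ with $T_n$. It assumes no independence.

\begin{lemma}\label{lem}
For each $n$, let $S$ and $D$ be random vectors in $\R^n$, with $1/\sd(S)=O_p(1)$. Suppose that $\E D_i^2\le\varepsilon_n^2$ and $\E D_iD_k\le b_n^2$ for all $i\ne k$, where $\varepsilon_n,b_n\ge0$ and $\varepsilon_n\to0$. Then
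\[
|t(S+D)-t(S)|\le O_p(\varepsilon_n+\sqrt n\,b_n)+|t(S)|\,O_p(\varepsilon_n).
\]
\end{lemma}

Under $H_0$ the lemma applies with $b_n=0$. This gives the main theorem, which is proved in Section~\ref{sm:null}.

\begin{theorem}\label{th:null}
If Assumption~\ref{as} and $H_0$ hold, then
\[
\wh T_n-T_n=o_p(n^{-\beta})\qquad\text{and}\qquad
\wh T_n\xrightarrow{d}T^\dagger=(T_1^\dagger+T_2^\dagger)/2,
\]
with $T_1^\dagger,T_2^\dagger$ i.i.d.\ $\cN(0,1)$.
\end{theorem}

\begin{remark}
The fitted generators need not converge to the true ones. The proof applies with any nonrandom reference maps in place of $\bG_X$ and $\bG_Y$, provided that their draws also obey the bound in (a) and that (b) and (c) hold for them. Indeed, $\E[A_i\mid Z_i]=0$ already forces $\E\wt S_i=0$.
\end{remark}

We turn to the local alternatives of \citet{JZYS}. The law of $(Y,Z)$ is now fixed, and
\[
H_{1n}:\quad \delta(Z)=n^{-\alpha}\Delta(Z),\qquad \E\|\Delta(Z)\|^2=c>0,
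\]
for a fixed function $\Delta$ and some $\alpha\ge0$. Put $\lambda_n=\sqrt n\,\mu_n/\sigma_n=n^{1/2-2\alpha}c/\sigma_n$. The next theorem is proved in Section~\ref{sm:power}.

\begin{theorem}\label{th:power}
Let $H_{1n}$ hold, together with Assumption~\ref{as} for some $\beta\ge\alpha$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha\ge1/12$, or if $\alpha>0$ and $\cK$ is bounded, then $T_n-\lambda_n\xrightarrow{d}T^\dagger$.
\item Suppose that $\alpha=0$, or that
\begin{equation}\label{eq:unweighted}
\E e_i^{(1)}=o(n^{-2\alpha}),\qquad i\in\{1,n+1\}.
\end{equation}
Then $\wh T_n-T_n=o_p(\max\{n^{1/2-2\alpha},1\})$. Moreover, $\wh T_n\xrightarrow{p}\infty$ for $\alpha<1/4$, $\wh T_n-c/\sigma_n\xrightarrow{d}T^\dagger$ for $\alpha=1/4$, and $\wh T_n\xrightarrow{d}T^\dagger$ for $\alpha>1/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:unweighted} follows from Assumption~\ref{as}(b) whenever $\inf_x\cK(x,x)>0$, as for the Gaussian and Laplacian kernels. Theorem~2.5 of \citet{JZYS} asserts the conclusion of (i) for every $\alpha\ge0$, and that of (ii) without \eqref{eq:unweighted}. Section~\ref{sec:ex} shows that neither holds in this generality. The obstacle in (i) is the known effect of the sample variance on a noncentral $t$-statistic \citep{BJSZ}.
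\end{remark}

\section{Counterexamples under the Alternative}\label{sec:ex}

The three examples share one model, with $M=d_X=1$ and $Z\ge0$. Given $Z=0$, let $Y=0$ and $X\sim\mathrm{Bernoulli}(n^{-\alpha}/2)$. Given $Z>0$, let $X=-Y=\pm Z$ with a fair random sign. Write $k(x,y)=e^{-(x-y)^2/2}$. Unless stated otherwise, the fitted generators equal the true ones. Each example satisfies $H_{1n}$ and all the assumptions of \citet{JZYS}; the claims are verified in Section~\ref{sm:ex}.

\medskip
\noindent\textbf{Example 1:} \textit{Let $\alpha=0$, $Z\equiv0$ and $\cK=k$. Then $T_n-\lambda_n\xrightarrow{d}\cN(0,2/9)$.}

\medskip
\noindent\textbf{Example 2:} \textit{Let $0<\alpha<1/12$, and choose $r\in(3/2,2)$ with $1/r>1/2+2\alpha$. Let $\PP(Z=0)=1/2$ and $\PP(Z^4>u)=u^{-r}/2$ for $u\ge1$, and take $\cK(x,y)=k(x,y)+xy$. Then $|T_n-\lambda_n|\xrightarrow{p}\infty$.}

\medskip
\noindent\textbf{Example 3:} \textit{Let $\alpha=\beta=1/4$, $Z\sim\mathrm{Bernoulli}(1/2)$ and $\cK(x,y)=k(x,y)-k(x,0)-k(0,y)+1$. Let the fitted generator of $Y$ be $\bG_Y(z,\eta)+n^{-1/6}\ind\{z=0\}$. Then $T_n=O_p(1)$, but $\wh T_n\xrightarrow{p}-\infty$.}

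\medskip
Examples 1 and 2 show that both ranges of $\alpha$ in Theorem~\ref{th:power}(i) are exact. Example 3 shows that \eqref{eq:unweighted} cannot be omitted from part (ii).

\section{Conclusion}

The null theory of the generative CDE test follows from the orthogonality of its score errors and the triangle inequality for the sample standard deviation. Under alternatives the errors acquire a cross moment, which adds one term to the same bound. Since Lemma~\ref{lem} involves neither kernels nor generators, it can also be applied to other cross-fitted studentized statistics with a nondegenerate oracle score.

\section*{Supplementary material}
Sections~\ref{sm:lemma} and~\ref{sm:null} form the complete proof of the main theorem. The remaining sections concern alternatives only.

\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}

\section{Proof of Lemma~\ref{lem}}\label{sm:lemma}

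We have $\E L(D)^2\le\varepsilon_n^2+nb_n^2$ and $\E\sd(D)^2\le(n-1)^{-1}\sum_i\E D_i^2\le2\varepsilon_n^2$. By Markov's inequality, $L(D)=O_p(\varepsilon_n+\sqrt n\,b_n)$ and $\sd(D)=O_p(\varepsilon_n)$. In particular, $\sd(D)<\sd(S)/2$ with probability tending to one. On this event, the bound $|\sd(S+D)-\sd(S)|\le\sd(D)$ gives
\[
|t(S+D)-t(S)|
=\frac{\big|L(D)-t(S)\{\sd(S+D)-\sd(S)\}\big|}{\sd(S+D)}
\le 2\,\frac{|L(D)|+|t(S)|\sd(D)}{\sd(S)}.
\]
Since $1/\sd(S)=O_p(1)$, the lemma follows.\qed

\section{Proof of Theorem~\ref{th:null}}\label{sm:null}

Consider the first fold. Put $S=(\wt S_1,\dots,\wt S_n)$, $R_i=\wh B_i-\wt B_i$ and $D_i=\wh S_i-\wt S_i=\langle A_i,R_i\rangle$. The vector $D=(D_1,\dots,D_n)$ is exchangeable. The numbered displays below do not use $H_0$.

\smallskip
\noindent\textit{The errors.}
By convexity, $\|A_1\|^2\le2w_1$ and $\|R_1\|^2\le(2/M)\sum_me_1^{(m)}$. The law of $w_1e_1^{(m)}$ does not depend on $m$, so (b) gives
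\begin{equation}\label{eq:size}
\varepsilon_n^2:=\E D_1^2\le4\E[w_1e_1^{(1)}]=o(n^{-2\beta}).
\end{equation}
Let $\cF_1$ be generated by all data, noise variables and seeds except $(X_1,Y_1)$. The generators are trained on the second fold, so $R_1$ and $D_2$ are $\cF_1$-measurable. By independence, $\E[A_1\mid\cF_1]=\delta(Z_1)$. Hence
\begin{equation}\label{eq:cond}
\E[D_1\mid\cF_1]=\langle\delta(Z_1),R_1\rangle.
\end{equation}
Under $H_0$ this vanishes, and therefore $\E D_1D_2=0$.

\smallskip
\noindent\textit{The oracle.}
The oracle draws have the marginal laws of $X$ and $Y$. By (a) and convexity, $\E\|A_1\|^6$ and $\E\|\wt B_1\|^6$ are at most $32C_0$, and by Cauchy--Schwarz so is $\E|\wt S_1|^3$. By (c), the i.i.d.\ standardized scores $U_i=(\wt S_i-\mu_n)/\sigma_n$ then satisfy $\E|U_1|^3\le\rho$ for a constant $\rho$. Lyapunov's central limit theorem, which requires only $n^{-1/2}\E|U_1|^3\to0$, gives $L(U)\xrightarrow{d}\cN(0,1)$. For any $a>0$, splitting $U_i^2$ according to whether $|U_i|\le a$ gives
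\begin{equation}\label{eq:trunc}
\E\Big|\frac1n\sum_{i=1}^nU_i^2-1\Big|
\le\sqrt{\frac{\E[U_1^4;\,|U_1|\le a]}{n}}+2\E[U_1^2;\,|U_1|>a]
\le\sqrt{\frac{\rho a}{n}}+\frac{2\rho}{a}.
\end{equation}
Take $a=n^{1/3}$. Since $(n-1)\sd(U)^2=\sum_iU_i^2-L(U)^2$, we obtain
\begin{equation}\label{eq:oracle}
\sd(U)=1+O_p(n^{-1/3}),\qquad t(U)\xrightarrow{d}\cN(0,1),\qquad \frac1{\sd(S)}=\frac1{\sigma_n\sd(U)}=O_p(1).
\end{equation}

\smallskip
\noindent\textit{Conclusion.}
Under $H_0$ we have $\mu_n=0$, so $t(S)=t(U)=O_p(1)$. Lemma~\ref{lem} with $b_n=0$ gives $t(S+D)-t(S)=O_p(\varepsilon_n)=o_p(n^{-\beta})$. The same holds on the second fold, so $\wh T_n-T_n=o_p(n^{-\beta})$. The two oracle halves are independent and asymptotically $\cN(0,1)$. Thus $T_n$, and with it $\wh T_n$, converges in distribution to $T^\dagger$.\qed

\section{Proof of Theorem~\ref{th:power}}\label{sm:power}

We keep the notation of Section~\ref{sm:null} and again work on the first fold. As $\sigma_n$ is bounded above and away from zero, $\lambda_n$ has exact order $n^{1/2-2\alpha}$. When $\sd(U)>0$,
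\begin{equation}\label{eq:shift}
t(S)-\lambda_n=t(U)+\lambda_n\Big\{\frac1{\sd(U)}-1\Big\}.
\end{equation}

\noindent\textit{Part (i).}
It suffices to show that the last term is $o_p(1)$. By \eqref{eq:oracle} it is $O_p(n^{1/6-2\alpha})$, which settles $\alpha>1/12$. If $\cK$ is bounded, then $|U_1|$ is bounded by a constant. Taking $a$ to be that constant in the first inequality of \eqref{eq:trunc} gives $\sd(U)=1+O_p(n^{-1/2})$, which settles $\alpha>0$.

For $\alpha=1/12$, let $P_n$ be the law of $X$ under $H_{1n}$. Fix $n_0$, and put $\theta=(n_0/n)^\alpha$ for $n\ge n_0$. By $H_{1n}$, the laws $P_n$ and $(1-\theta)\PP_Y+\theta P_{n_0}$ have the same mean embedding, so they are equal. Hence $\cK(X,X)^3$ is uniformly integrable in $n$. So is $|U_1|^3$, because $2|\wt S_1|^3\le\|A_1\|^6+\|\wt B_1\|^6$. For fixed $\gamma>0$ and $a=\gamma n^{1/3}$, it follows that $\E[U_1^2;\,|U_1|>a]=o(n^{-1/3})$. The left side of \eqref{eq:trunc} is therefore at most $\{\sqrt{\rho\gamma}+o(1)\}n^{-1/3}$. Since $\gamma$ is arbitrary, $\sd(U)=1+o_p(n^{-1/3})$, as required.

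\smallskip
\noindent\textit{Part (ii).}
We claim that Lemma~\ref{lem} applies with $b_n=o(n^{-2\alpha})$. For $\alpha=0$, take $b_n=\varepsilon_n$, by Cauchy--Schwarz. Otherwise, \eqref{eq:cond} and its analogue for $D_2$ give
\begin{align*}
\E D_1D_2
&=\E\big[\langle\delta(Z_1),R_1\rangle\langle\delta(Z_2),R_2\rangle\big]
\le\E\big[\|\delta(Z_2)\|\|R_1\|\cdot\|\delta(Z_1)\|\|R_2\|\big]\\
&\le\E\big[\|\delta(Z_2)\|^2\|R_1\|^2\big]
=\mu_n\E\|R_1\|^2\le2\mu_n\E e_1^{(1)}=o(n^{-4\alpha}).
\end{align*}
The second line uses Cauchy--Schwarz and symmetry, the independence of $Z_2$ and $R_1$, and \eqref{eq:unweighted}. This proves the claim.

By \eqref{eq:oracle} and \eqref{eq:shift}, $t(S)=\lambda_n\{1+o_p(1)\}+O_p(1)$. The lemma and \eqref{eq:size}, applied on each fold, now give $\wh T_n-T_n=o_p(1+\lambda_n)$. If $\alpha<1/4$, then $\lambda_n\to\infty$ and $\wh T_n/\lambda_n\xrightarrow{p}1$. If $\alpha\ge1/4$, then $\lambda_n$ is bounded, and part (i) gives $\wh T_n-\lambda_n\xrightarrow{d}T^\dagger$. Here $\lambda_n=c/\sigma_n$ for $\alpha=1/4$, and $\lambda_n\to0$ for $\alpha>1/4$.\qed

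\section{Verification of the Examples}\label{sm:ex}

Each kernel is characteristic, since its maximum mean discrepancy is at least that of $k$. The model satisfies $H_{1n}$ with $\Delta(Z)=\frac12\ind\{Z=0\}\{\phi(1)-\phi(0)\}$, and
\[
\wt S_i=\begin{cases}
X_i\wt X_i^{(1)}\,\|\phi(1)-\phi(0)\|^2,&Z_i=0,\\
\zeta_i\,\|\phi(Z_i)-\phi(-Z_i)\|^2,&Z_i>0,
\end{cases}
\]
where, given $Z_i$, the variable $\zeta_i$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Condition (c) follows from the first line in Example 1, and from the second line in the other two. The moment condition holds for observed, oracle and fitted draws, because $\cK$ is bounded in Examples 1 and 3, and $\E Z^6<\infty$ in Example 2. Condition (b) is trivial in Examples 1 and 2.

\smallskip
\noindent\textit{Example 1.}
The scores are a positive multiple of $\mathrm{Bernoulli}(1/4)$ variables. If $\wh q$ is the proportion of nonzero scores in a fold, then $t(S)=\sqrt{n-1}\,f(\wh q)$ for $0<\wh q<1$, where $f(q)=\sqrt{q/(1-q)}$. Also $\lambda_n=\sqrt n\,f(1/4)$. By the delta method, $t(S)-\lambda_n$ has a centered normal limit with variance $\frac3{16}f'(1/4)^2=4/9$. Averaging two independent folds gives variance $2/9$.

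\smallskip
\noindent\textit{Example 2.}
The law of $Q_i=\wt S_i^2\ind\{Z_i>0\}$ does not depend on $n$. Since $\|\phi(z)-\phi(-z)\|^2=4z^2+O(1)$, we have $\PP(Q_1>u)\sim Cu^{-r}$ for some $C>0$. For nonnegative i.i.d.\ variables with such a tail and $1<r<2$, the sum $n^{-1/r}\sum_i(Q_i-\E Q_i)$ converges in distribution to a nondegenerate stable law, which has no atoms \citep[Section~XVII.5]{Feller}. The scores are bounded on $\{Z_i=0\}$ and have bounded variance, so
\[
\sd(S)^2-\sigma_n^2=\frac1n\sum_{i=1}^n(Q_i-\E Q_i)+O_p(n^{-1/2}),\qquad \sigma_n^2\to\E Q_1>0.
\]
Thus $n^{1-1/r}\{1/\sd(U)-1\}$ has an atomless limit. By the choice of $r$, $\lambda_nn^{1/r-1}\to\infty$. By \eqref{eq:shift} and the independence of the folds, $(T_n-\lambda_n)/(\lambda_nn^{1/r-1})$ also has an atomless limit, and the claim follows.

\smallskip
\noindent\textit{Example 3.}
Put $h=n^{-1/6}$ and $I_i=\ind\{Z_i=0,X_i=1\}$, so that $\E I_i=n^{-1/4}/4$. Here $\phi(0)=0$, $\cK(h,h)\le h^2$ and $\cK(1,h)\sim e^{-1/2}h$. Condition (b) holds because
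\[
\E[w_ie_i^{(1)}]=\cK(1,1)\,\cK(h,h)\,\E I_i=O(n^{-7/12})=o(n^{-1/2}).
\]
On the other hand, $D_i=-I_i\cK(1,h)$, so Chebyshev's inequality gives $n^{-1/12}L(D)\xrightarrow{p}-e^{-1/2}/4$. As $\lambda_n$ is bounded, $L(S)$ and $T_n$ are $O_p(1)$. Finally, $\sd(S+D)=\sigma_n+o_p(1)$. Hence $t(S+D)\xrightarrow{p}-\infty$ on both folds.

\end{document}
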